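# Counting fixed-margin matrices with few columns: the optimal exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative integer matrices with given row and column sums can be counted by dynamic programming. With $m$ rows, a fixed number $n\ge2$ of columns, and column sums at most $b$, the recursion of Miller and Harrison (2013) stores up to order $b^{n-1}$ numbers per row and adds up to order $b^{2n-2}$ terms per row. The time can be reduced to $O(m^2b^{n-1}\log b)$. We show that, under the strong exponential time hypothesis (SETH), the exponent $n-1$ cannot be lowered for any $n$, even when all column sums are equal. Under the same hypothesis, the size of the lookup table remains nearly the best possible running time when $b$ is a sufficiently large fixed power of $n$. We also show that the problem with unary margins is W[1]-hard in the number of columns, under Turing reductions.

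## 1. A motivating example

Miller and Harrison (2013) illustrate their exact counting algorithm on Galton's $3\times3$ table of the heights of married couples. Counting takes 0.3 seconds, and 7.7 seconds once the margins are doubled. On a $4\times4$ table of eye and hair color for 592 people, it takes more than four hours. They point out that lattice-point methods such as LattE handle such tables easily, but that those methods fail as the dimensions grow.

Now suppose that eye color is recorded against a variable with many levels, such as town of birth. There are still four columns, but there are many rows and the margins are large. Neither approach is suited to this table. One would like to combine them, keeping the polynomial dependence on the number of rows while gaining some of LattE's indifference to the margins. How much can be gained?

If the column sums are about $b$, the Miller–Harrison recursion for this table has up to order $b^3$ states per row, each with up to order $b^3$ successors. An elementary identity reduces the work per row from $b^6$ to $b^3$. We will see that any algorithm running in time $b^{2.99}$ times a polynomial in the number of rows would refute SETH. Under that hypothesis, then, the cost of visiting the successors can be avoided, but the cost of visiting the states cannot.

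## 2. Overview

Let $\mathbb N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. Write $M(\mathbf p,\mathbf q)$ for the number of $\mathbb N$-valued $m\times n$ matrices with row sums $\mathbf p$ and column sums $\mathbf q$. It is zero if a margin is negative or the two totals differ. Throughout, $b\geq2$ is an upper bound on the column sums, $b^{(n)}=(b,\dots,b)\in\mathbb N^n$, and logarithms are to base 2.

A state of the Miller–Harrison recursion records how many rows remain, together with the *multiset* of unfilled column sums. There are therefore at most
$$\min\left\{(b+1)^{n-1},\ \binom{n+b}{n}\right\}$$
states per row. We show that, under SETH, these quantities govern the cost of every algorithm for $M(\mathbf p,\mathbf q)$ when the columns are few. The first gives the exact exponent for each fixed $n$. The second gives the exponent up to a factor $1-\varepsilon$ when $b=n^A$ and $A$ is large in terms of $\varepsilon$. The hard instances have equal column sums, which is the case in which the recursion has the most symmetry to exploit.

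Our lower bounds on time are conditional, and they concern $\mathbb N$-valued matrices. We make no claim about binary matrices, or about tables with many columns and bounded column sums.

Section 3 explains the idea and states the results, and Section 4 gives applications. Section 5 proves the two reductions, and Section 6 proves the bounds on computation time.

### 2.1. Previous work

Counting tables one line at a time goes back to Gail and Mantel (1977). Miller and Harrison (2013) merged states that differ by a permutation of the columns. When both dimensions are fixed, the algorithm of Barvinok (1994), implemented in LattE [De Loera et al. (2004)], runs in time polynomial in $\log b$. Sampling is easier than counting: a recent preprint [OpenAI (2026)] gives an exact uniform sampler for arbitrary margins with polynomial expected running time.

Dyer, Kannan and Mount (1997) proved that computing $M(\mathbf p,\mathbf q)$ is #P-complete with two columns, when the margins are written in binary. Liu and Meng (2026) proved #P-completeness for unary margins, even with equal column sums, and they report an independent proof of unary hardness by Panova. The number of columns grows in the unary results, and none of these theorems determines the exponent for a given $n$.

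The closest quantitative results concern packing problems. Abboud et al. (2022) showed under SETH that Subset Sum with $m$ items and target $T$ cannot be solved in time $T^{1-\varepsilon}2^{o(m)}$. Jansen et al. (2013) proved that unary Bin Packing is W[1]-hard in the number $n$ of bins. Bringmann, Dürr and Węgrzycki (2026) showed under the exponential time hypothesis that its exponent must be linear in $n$, and they obtained the exponent $n-1$ under SETH for several related scheduling problems. Combined with our Theorem 3.3, these results would give the sharp exponent for two columns and an unspecified linear exponent in general. We know of no earlier sharp exponent for three or more columns, or for counting packings into three or more identical bins.

Several of our ingredients are standard. Recovering a knapsack count from a polytope goes back to Dyer and Frieze (1988). Sums over roots of unity are used in the Subset Sum algorithms of Lokshtanov and Nederlof (2010) and Kane (2010). Liu and Meng use the Frobenius congruence and Chinese remaindering as well, although their reduction multiplies the number of columns. The upper bounds in Theorem 3.1 are elementary, and we claim no novelty for them. The new step is to store the Boolean variables of a formula in the Fourier variables of a packing problem, where a single item can test several bins at once.

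## 3. Main results

### 3.1. Idea of the reduction

Let $h_p$ be the sum of all monomials of degree $p$ in $x_1,\dots,x_n$, with $h_p=0$ for $p<0$, and put $F_{\mathbf p}=\prod_jh_{p_j}$. Then
$$M(\mathbf p,\mathbf q)=[x^{\mathbf q}]\,F_{\mathbf p}.$$
Define
$$\Delta=\prod_{s<t}(x_s-x_t),\qquad \Delta_i=(-1)^{i-1}\prod_{\substack{s<t\\ s,t\ne i}}(x_s-x_t).$$
The bialternant formula for a one-row Schur polynomial [Macdonald (1995), Section I.3] reads
$$\Delta\,h_p=\sum_{i=1}^n x_i^{\,p+n-1}\Delta_i. \tag{3.1}$$
Thus, after multiplication by $\Delta$, a row behaves like an indivisible item that is placed in one of $n$ bins.

For example, take two columns and $\mathbf p=(0,1,2,3)$. As the first column sum runs from 0 to 6, the counts are $1,3,5,6,5,3,1$. Multiplying by $\Delta^4$ takes a fourth difference, and
$$3-4\cdot5+6\cdot6-4\cdot5+3=2$$
is the number of ways to put items of sizes $1,2,3,4$ into two labeled bins with total 5 each. In general the terms carry signs and other factors. These depend only on how many items each bin receives, so we will prescribe those numbers too.

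To get the exponent $n-1$, each of the first $n-1$ bins must hold almost $\log b$ independent Boolean variables, and a clause must be able to involve several bins. There is no room to copy variables from one bin to another. We therefore pass to Fourier variables. The generating function of a packing problem is a product of affine functions, one for each item, and extracting a coefficient amounts to summing this product over roots of unity. These roots of unity will encode the truth assignment.

The key observation is that, for complex numbers $z_i,\zeta_i$ of modulus one,
$$|I|-\sum_{i\in I}z_i/\zeta_i=0\quad\Longleftrightarrow\quad z_i=\zeta_i\ \text{ for all } i\in I. \tag{3.2}$$
So one item can forbid one joint configuration of the bins in $I$. A second item supplies the complex conjugate factor. The resulting sum has nonnegative terms, and it vanishes exactly when every assignment is forbidden. It remains to arrange that each item sees the variables of its clause, and that little of the column sum is wasted.

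### 3.2. Bounds and reductions

We begin with the upper bounds.

**Theorem 3.1 (Upper bounds).** *The number $M(\mathbf p,\mathbf q)$ can be computed:*

1. *in time $O(m^2b^{n-1}\log b)$, for each fixed $n\ge2$;*
2. *in time $2^n\binom{n+b}{n}\operatorname{poly}(m,n,\log b)$, for all $n$.*

If $b=n^A$ for a fixed $A\ge2$ and the row sums are positive, then $m\le nb$, and the second bound is $\binom{n+b}{n}^{1+o(1)}$.

We use the following hypotheses [Impagliazzo and Paturi (2001)], in which $N$ is the number of Boolean variables.

- **ETH:** for some $s>0$, 3-SAT cannot be solved in time $O(2^{sN})$.
- **SETH:** for every $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$.

**Theorem 3.2 (Lower bounds).** *Consider the problem of computing $M(\mathbf p,b^{(n)})$ for $\mathbf p\in\mathbb N^m$, and let $0<\varepsilon<1$.*

1. *Assume SETH. For every fixed $n\ge2$ there is a $\delta>0$ such that no algorithm runs in time $O(b^{\,n-1-\varepsilon}\,2^{\delta m})$.*
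2. *Assume SETH. For every integer $A$ that is sufficiently large in terms of $\varepsilon$, no algorithm solves the instances with $b=n^A$ and positive row sums in time $O\big(\binom{n+b}{n}^{1-\varepsilon}\big)$.*
3. *Assume ETH. There is a $\gamma>0$ such that, for every fixed $n\ge2$, no algorithm runs in time $b^{\gamma n}\operatorname{poly}(m)$.*
4. *With unary margins, the problem is W[1]-hard in the parameter $n$ under Turing reductions. In particular, it has no algorithm running in time $f(n)(m+b)^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$.*

The factor $2^{\delta m}$ in part (1) addresses the question of Section 1: the exponent does not improve even if we accept a mildly exponential dependence on the number of rows. Both theorems are proved in Section 6.

The lower bounds rest on two unconditional reductions. Let $\mathbf v_1,\dots,\mathbf v_m\in\mathbb N^D$ be labeled *items*, with $m\ge1$. A *packing* is a map $\sigma:[m]\to[n]$. The *load* of bin $i$ is the pair
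$$(m_i,\mathbf t_i)=\Big(\#\sigma^{-1}(i),\ \sum_{\sigma(j)=i}\mathbf v_j\Big).$$
A *packing number* is the number of packings that give prescribed loads to all $n$ bins. Put
$$V=\prod_{\beta=1}^D\Big(1+\sum_{j=1}^m v_{j\beta}\Big).$$

**Theorem 3.3 (Packings from matrices).** *Let $n\ge2$ and $b\ge4(m+n)^4V$. Any packing number can be computed from at most $m(n!)^3$ values $M(\mathbf p,b^{(n)})$ with $\mathbf p\in\mathbb N^{m+n}$, using $(n!)^3\operatorname{poly}(m,n,D,\log b)$ additional time.*

**Theorem 3.4 (Satisfiability from matrices).** *For all positive integers $k,C$ and all $\eta>0$, there is an $A_0$ with the following property. Suppose we are given a $k$-CNF formula on $N$ variables, each occurring in at most $C$ clauses, and integers $n\ge2$ and $b$ with*
$$A_0\,n\log n\le N,\qquad \log b\ge\frac{(1+\eta)N}{n-1}.$$
*Then satisfiability can be decided in time $2^{\eta N}\operatorname{poly}(N,\log b)$ using an oracle for $M(\mathbf p,b^{(n)})$. Every query has at most $n^{A_0}N$ rows.*

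Section 5 contains the proofs of these two theorems.

## 4. Applications

### 4.1. Lookup tables and row-by-row sampling

For fixed $n$, the Miller–Harrison lookup table has $S\le(m+1)(b+1)^{n-1}$ entries. By Theorem 3.2(1), SETH rules out every algorithm that runs in time $S^{1-\varepsilon}\operatorname{poly}(m)$, whether or not it is recursive.

The same bound applies to the probabilities that drive their sampler.

**Corollary 4.1 (Row probabilities).** *Assume SETH, and fix $n\ge2$ and $0<\varepsilon<1$. Given margins $(\mathbf p,\mathbf q)$ and a vector $\mathbf u$, the probability that a uniformly random $\mathbb N$-valued matrix with these margins has first row $\mathbf u$ cannot be computed as an exact fraction in time $b^{n-1-\varepsilon}\operatorname{poly}(m)$.*

*Proof.* Construct one matrix with the given margins by filling its entries greedily. The conditional probability of each of its rows, given the earlier rows, is a first-row probability for the remaining margins. The product of these $m$ probabilities is $1/M(\mathbf p,\mathbf q)$. Now apply Theorem 3.2(1). ∎

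This does not restrict samplers that avoid computing these probabilities.

### 4.2. Kostka numbers and bin packing

The Kostka number $K_{\mu,\mathbf p}$ counts semistandard Young tableaux of shape $\mu$ and content $\mathbf p$.

**Corollary 4.2.** *Fix $n\ge2$ and $0<\varepsilon<1$. Each of the following numbers can be computed in time $O(m^2b^{n-1}\log b)$, and under SETH neither can be computed in time $b^{n-1-\varepsilon}\operatorname{poly}(m)$:*

1. *$K_{\mu,\mathbf p}$, where $\mu$ has at most $n$ parts, each at most $b$, and $\mathbf p\in\mathbb N^m$;*
2. *the number of ways to distribute $m$ labeled items of given positive integer sizes among $n$ labeled bins so that every bin has total $b$.*

*Proof.* For the lower bounds, it suffices to prove Theorem 3.3 for fixed $n$ with polynomially many queries to the new oracle, each having size parameter at most $b$. The proofs of Theorems 3.4 and 3.2(1) then apply unchanged. We use the notation of the proof of Theorem 3.3.

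(1) With $\rho=(n-1,\dots,0)$, we have $K_{\mu,\mathbf p}=[x^{\mu+\rho}]\Delta F_{\mathbf p}$. The algorithm for Theorem 3.1(1) computes all of $F_{\mathbf p}$, which gives the upper bound. Since $\Delta F_{\mathbf p}$ is alternating, its coefficient of $x^\alpha$ is either zero or $\pm K_{\mu,\mathbf p}$ with $\mu_1\le\max_i\alpha_i$. By (5.2), a packing number is, up to a known sign, a coefficient of $\Delta^{\ell-1}\cdot\Delta F_{\mathbf p}$ with all exponents below $b$. For fixed $n$, we can expand $\Delta^{\ell-1}$ in time polynomial in $m$.

(2) The upper bound is dynamic programming over the totals of the first $n-1$ bins. For the lower bound, put $T=1+2\sum_jw_j$, and add $n$ items of sizes $T-T_1,\dots,T-T_n$ to the items $w_j$. Each new item exceeds $T/2$, so the new items go into different bins. The number of packings with all totals equal to $T$ is therefore $n!$ times the required packing number. Finally, $T<2(m+1)V\le b$. ∎

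## 5. Proof of reductions

Let $\rho=(n-1,\dots,1,0)$, and let permutations act on vectors by permuting coordinates. Then
$$\Delta=\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\,x^{\pi\rho}.$$

*Proof of Theorem 3.3.* Let $\Pi$ be the number of packings with loads $(m_i,\mathbf t_i)$. We may assume that the loads are nonnegative and sum to $(m,\sum_j\mathbf v_j)$, since otherwise $\Pi=0$.

We first replace vectors by integers. Define
$$E(a,\mathbf t)=a+(m+1)\sum_{\beta=1}^D t_\beta\prod_{\beta'<\beta}\Big(1+\sum_jv_{j\beta'}\Big).$$
This map is additive. On the box $0\le a\le m$, $\mathbf 0\le\mathbf t\le\sum_j\mathbf v_j$, it is injective and takes values below $(m+1)V$. Put $w_j=E(1,\mathbf v_j)\ge1$ and $T_i=E(m_i,\mathbf t_i)$. A packing has the prescribed loads if and only if $\sum_{\sigma(j)=i}w_j=T_i$ for all $i$.

Let $\ell$ be one of the first $m$ primes exceeding $m+n$. It is among the first $2m+n$ primes, so $\ell\le(2m+n)^2\le4(m+n)^2$. Take the row sums
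$$p_j=n\ell w_j-(n-1)>0.$$
Applying (3.1) to every row gives
$$\Delta^\ell F_{\mathbf p}=\sum_{\sigma}\Big(\prod_{i=1}^n x_i^{\,n\ell\sum_{\sigma(j)=i}w_j}\Big)\Big(\Delta^{\ell-m}\prod_{i=1}^n\Delta_i^{\#\sigma^{-1}(i)}\Big). \tag{5.1}$$
In each summand, the second factor has degree at most $(n-1)\ell<n\ell$ in every variable.

Let $\theta x^{\mathbf e}$ be the lexicographically leading term of $\Delta^{\ell-m}\prod_i\Delta_i^{m_i}$. It is found by multiplying the leading terms of the factors, so $\theta=\pm1$. Consider the coefficient of $x^{n\ell\mathbf T+\mathbf e}$ in (5.1). Dividing the exponents by $n\ell$ with remainder shows that only packings with totals $\mathbf T$ can contribute. Each such packing has $\#\sigma^{-1}(i)=m_i$ for all $i$, and so it contributes exactly $\theta$. Hence
$$\Pi=\theta\,[x^{n\ell\mathbf T+\mathbf e}]\,\Delta^\ell F_{\mathbf p}. \tag{5.2}$$

Since $\ell$ is prime, $\Delta^\ell\equiv\sum_\pi\operatorname{sgn}(\pi)x^{\ell\pi\rho}\pmod\ell$. Therefore
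$$\Pi\equiv\theta\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\,M\big(\mathbf p,\ n\ell\mathbf T+\mathbf e-\ell\pi\rho\big)\pmod\ell. \tag{5.3}$$
Every column sum here is less than $n\ell(m+1)V\le b$. Terms with a negative column sum vanish. By Lemma 5.1 below, each remaining term can be computed from at most $(n!)^2$ queries of the required form.

The product of our $m$ primes exceeds $n^m\ge\Pi$. The Chinese remainder theorem therefore recovers $\Pi$ from the congruences (5.3). All integers involved have $\operatorname{poly}(m,n,\log b)$ bits, which gives the stated time. ∎

**Lemma 5.1 (Equal column sums).** *If $\mathbf p\in\mathbb N^m$ and $\mathbf q\in\{0,\dots,b\}^n$, then $n!\,M(\mathbf p,\mathbf q)$ is an explicit signed sum of at most $(n!)^2$ numbers $M(\mathbf p',b^{(n)})$ with $\mathbf p'\in\mathbb N^{m+n}$.*

*Proof.* Put $\mathbf r=b^{(n)}-\mathbf q$ and $H=\sum_\pi x^{\pi\mathbf r}$. Since $F_{\mathbf p}$ is symmetric,
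$$[x^{b^{(n)}}]\,F_{\mathbf p}H=n!\,M(\mathbf p,\mathbf q).$$
For $\alpha\in\mathbb N^n$, write $a_\alpha=\sum_\pi\operatorname{sgn}(\pi)x^{\pi\alpha}$. The Jacobi–Trudi identity [Macdonald (1995), Section I.3] states that
$$a_\alpha=\Delta\det(h_{\alpha_i-n+j})_{i,j=1}^n.$$
It holds for all $\alpha\in\mathbb N^n$, because both sides are alternating in $\alpha$. Multiplying out gives $\Delta H=\sum_\pi a_{\rho+\pi\mathbf r}$, and so
$$H=\sum_{\pi\in S_n}\det\big(h_{(\pi\mathbf r)_i-i+j}\big)_{i,j=1}^n.$$
Expand the determinants. Each nonzero term is a signed product of $n$ polynomials $h_p$, and multiplying $F_{\mathbf p}$ by this product appends $n$ row sums to $\mathbf p$. ∎

*Proof of Theorem 3.4.* We may assume that there is at least one clause, and that no clause is empty or tautological. In this proof, the constants in $O(\cdot)$ depend only on $k$ and $C$.

Let $J\ge2kC$ be a large integer, to be fixed at the end in terms of $k,C,\eta$. Put
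$$d=n-1,\qquad r=\min(k,d),\qquad\lambda=J+\lceil\log n\rceil,\qquad B=\Big\lceil\frac{N}{(J-kC)\,d\lambda}\Big\rceil.$$
Since $\lambda\ge J$ and $J$ is large, there are distinct primes $\ell_1,\dots,\ell_J$ between $2^\lambda$ and $2^{\lambda+1}$. All of them exceed $n$. Let $L=\ell_1\cdots\ell_J$, let $\mathbb Z_L$ denote the integers modulo $L$, and let $\omega$ be a primitive complex $L$th root of unity.

**Step 1: Storing the variables.** Each variable shares a clause with fewer than $kC$ others. We can therefore color the variables greedily with $kC$ colors so that the variables in any clause have different colors. Cut each color class into as few groups of size at most $dB\lambda$ as possible. The number of groups is at most
$$\frac{N}{dB\lambda}+kC\le J.$$
Give each variable a distinct address
$$(g,i,\beta,t)\in[J]\times[d]\times[B]\times[\lambda],$$
where $g$ is the number of its group. The variables in any one clause then have different values of $g$.

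A point $y=(y_1,\dots,y_d)\in(\mathbb Z_L^B)^d$ defines a truth assignment as follows. The variable at $(g,i,\beta,t)$ receives the $t$th least significant binary digit of the least nonnegative residue of $y_{i\beta}$ modulo $\ell_g$. Since $\ell_g>2^\lambda$, the Chinese remainder theorem shows that every assignment arises from some $y$.

**Step 2: Testing the clauses.** Fix a clause. Choose a set $I\subseteq[d]$ of size $r$ that contains the index $i$ of each of its variables. Define
$$u=\sum\frac{L}{\ell_g}\,\mathbf 1_\beta\in\mathbb Z_L^B,$$
where the sum runs over the addresses of its variables and $\mathbf 1_\beta$ is the $\beta$th unit vector.

If one of these variables has address $(g,i,\beta,t)$, then all the other summands vanish modulo $\ell_g$. Hence
$$\langle y_i,u\rangle\equiv(L/\ell_g)\,y_{i\beta}\pmod{\ell_g}.$$
Since $L/\ell_g$ is invertible modulo $\ell_g$, the inner product $\langle y_i,u\rangle$ determines the value of that variable. It follows that the tuple
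$$\big(\langle y_i,u\rangle\big)_{i\in I}\in\mathbb Z_L^I$$
determines whether the clause is satisfied. Each entry ranges over the subgroup of $\mathbb Z_L$ whose order is the product of the primes used by the clause. So there are at most $2^{(\lambda+1)k^2}$ possible tuples.

For each possible tuple $z$ that falsifies the clause, create two items, $(I,u,z)$ and $(I,-u,-z)$. Do this for every clause, and list all the items as $(I_j,u_j,z_j)$, $j\in[m]$. Define
$$Z=\sum_{y\in(\mathbb Z_L^B)^d}\ \prod_{j=1}^m\Big(r-\sum_{i\in I_j}\omega^{\langle y_i,u_j\rangle-z_{ji}}\Big). \tag{5.4}$$
The factors come in complex conjugate pairs, so every product is nonnegative. By (3.2), a product vanishes exactly when the assignment defined by $y$ falsifies some clause. Thus
$$Z\neq0\quad\Longleftrightarrow\quad\text{the formula is satisfiable.} \tag{5.5}$$

**Step 3: Writing $Z$ in terms of packing numbers.** Expand the product in (5.4). Set $\sigma(j)=n$ if the constant term is chosen from factor $j$, and set $\sigma(j)=i$ if the term with index $i\in I_j$ is chosen. Let $m_n=\#\sigma^{-1}(n)$. Summing over $y$ gives
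$$Z=L^{dB}\sum_\sigma r^{m_n}(-1)^{m-m_n}\,\omega^{-\sum_{i\le d}\sum_{\sigma(j)=i}z_{ji}}. \tag{5.6}$$
Here $\sigma$ ranges over the packings that satisfy, for every $i\le d$:

- (a) $\sum_{\sigma(j)=i}u_j=0$ in $\mathbb Z_L^B$;
- (b) $i\in I_j$ whenever $\sigma(j)=i$.

We will attach a vector $\mathbf v_j$ to each item so that (a), (b) and the summand in (5.6) depend only on the loads. Define
$$P_j(X)=\prod_{i\in I_j}(X-i)^2=\sum_{s=0}^{2r}(-1)^sP_{js}X^s.$$
Then $0\le P_{js}\le n^{2k}<L$. Next, choose a polynomial
$$R_j(X)=\sum_{s=0}^{r-1}R_{js}X^s,\qquad 0\le R_{js}<L,$$
such that $R_j(i)\equiv z_{ji}\pmod L$ for all $i\in I_j$. Lagrange interpolation provides one, since the difference of two distinct elements of $[d]$ is invertible modulo $L$.

Let $\mathbf v_j$ consist of the $B$ coordinates of $u_j$, represented in $\{0,\dots,L-1\}$, followed by the $3r+1$ numbers $P_{js}$ and $R_{js}$. Condition (a) says that the first $B$ coordinates of $\mathbf t_i$ are multiples of $L$. The remaining coordinates of $\mathbf t_i$ determine
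$$\sum_{\sigma(j)=i}P_j(i)\qquad\text{and}\qquad\sum_{\sigma(j)=i}R_j(i).$$
The first sum has nonnegative terms, and it vanishes exactly when (b) holds for bin $i$. In that case, the second sum is congruent to $\sum_{\sigma(j)=i}z_{ji}$ modulo $L$.

We can therefore compute $Z$ as follows. Enumerate the loads of bins $1,\dots,d$ that satisfy (a) and (b). For each choice, find the load of bin $n$ by subtraction, compute the packing number by Theorem 3.3, and multiply it by the corresponding summand in (5.6). Add the results in $\mathbb Z[\omega]$. Reduction modulo the $L$th cyclotomic polynomial then decides exactly whether $Z=0$.

**Step 4: The number and size of the queries.** At most $Jd\lambda$ variables have any given index $\beta$. Hence the number of items with $u_{j\beta}\ne0$ is at most
$$K=2CJd\lambda\,2^{(\lambda+1)k^2},\qquad\text{where }\log K=O(\lambda).$$
Every $u_j$ is nonzero, so $m\le KB$. There are at most $CN$ clauses, so also
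$$m\le2CN\,2^{(\lambda+1)k^2}. \tag{5.7}$$

We have $\lambda\le(J+2)\log n$. If $A_0\ge J^2(J+2)$, the hypothesis on $N$ therefore gives $N\ge J^2d\lambda$. Consequently $B\ge J$, and
$$dB\lambda\le\frac N{J-kC}+\frac N{J^2}=\big(1+O(1/J)\big)\frac NJ. \tag{5.8}$$

Put $U=(1+mL)^{3k+1}$. Using $m\le KB$ and $B\ge J$, we find
$$\log\big((m+1)U\big)=O(J\lambda+\log B)=O(B\lambda).$$
Each of the first $B$ coordinates has total at most $K(L-1)$ over all items, so $V\le(KL)^BU$. Since $\log L\le J(\lambda+1)$ and $J\le\lambda$, (5.8) gives
$$\log\big(4(m+n)^4V\big)\le BJ\lambda+O(B\lambda)\le\big(1+O(1/J)\big)\frac Nd. \tag{5.9}$$

In a load satisfying (a), each of the first $B$ coordinates has at most $K$ possible values. Step 3 therefore examines at most $((m+1)UK^B)^d$ choices of loads. As $\log n!=O(d\lambda)$, (5.8) gives
$$(n!)^3\big((m+1)UK^B\big)^d=2^{O(dB\lambda)}=2^{O(N/J)}. \tag{5.10}$$

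Now fix $J$ so large that (5.9) is at most $(1+\eta)N/d$ and (5.10) is at most $2^{\eta N}$. Theorem 3.3 then applies with the given $b$. By (5.7), we may enlarge $A_0$ so that $m+n\le n^{A_0}N$.

With $J$ fixed, $m$, $B$ and $L$ are bounded by polynomials in $N$. Constructing the items and doing each operation in $\mathbb Z[\omega]$ thus take polynomial time. The total time is $2^{\eta N}\operatorname{poly}(N,\log b)$, and (5.5) completes the proof. ∎

## 6. Computation time

*Proof of Theorem 3.1.* We may assume that $\sum_jp_j=\sum_iq_i$, so this total is at most $nb$.

(1) We compute the products $h_{p_1}\cdots h_{p_j}$ for $j=1,\dots,m$. To multiply by $h_p$, first multiply by the right side of (3.1), which has at most $n!$ monomials. Then divide by the $\binom n2$ factors of $\Delta$, one at a time.

Each division is exact and takes one addition per coefficient. Indeed, if $G=(x_s-x_t)H$, then the coefficients satisfy
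$$H_\alpha=G_{\alpha+\mathbf 1_s}+H_{\alpha+\mathbf 1_s-\mathbf 1_t},$$
which can be evaluated in order of increasing $\alpha_t$.

Every polynomial that occurs is homogeneous of degree at most $nb+\binom n2$. For fixed $n$, it has $O(b^{n-1})$ coefficients, each with $O(m\log b)$ bits. There are $O(m)$ passes over these coefficients, which gives the bound.

(2) Suppose that we know $G_0(\nu)=M((p_1,\dots,p_j),\nu)$ for all $\nu\in\{0,\dots,b\}^n$. For $i=1,\dots,n$, define
$$G_i(\nu)=G_{i-1}(\nu)+G_i(\nu-\mathbf 1_i),$$
where the last term is omitted if $\nu_i=0$. Thus $G_i$ is obtained from $G_0$ by taking cumulative sums in the first $i$ coordinates. In particular, $G_n(\nu)=\sum_{\nu'\le\nu}G_0(\nu')$. This equals $M((p_1,\dots,p_{j+1}),\nu)$ whenever $\nu$ has total $p_1+\cdots+p_{j+1}$. For all other $\nu$, that count is zero.

The function $G_i$ is symmetric in its first $i$ arguments and in its last $n-i$ arguments. It is therefore enough to store
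$$\binom{b+i}{i}\binom{b+n-i}{n-i}\le\binom ni\binom{b+n}{n}$$
values, where the inequality follows from $(b+i)!\,(b+n-i)!\le b!\,(b+n)!$. We compute them in order of increasing total, sorting the two blocks of arguments before each lookup. Summing over $i$ gives at most $2^n\binom{n+b}{n}$ additions per row. Each takes $\operatorname{poly}(m,n,\log b)$ time, including the lookups. ∎

For the lower bounds we need the following result of Impagliazzo, Paturi and Zane (2001).

**Lemma 6.1 (Sparsification).** *For all $k$ and $\eta>0$ there is a $C$ with the following property. In time $2^{\eta N}\operatorname{poly}(N)$, any $k$-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\eta N}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $C$ clauses.*

*Proof of Theorem 3.2.* For parts (1)–(3), we will choose $k$ and $\eta$, take $C$ from Lemma 6.1, and take $A_0$ from Theorem 3.4. Suppose that $n$ and $b$ satisfy the hypotheses of Theorem 3.4, and that each query can be answered in time $Q$. Then $k$-SAT can be solved in time
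$$2^{2\eta N}\,Q\,\operatorname{poly}(N,\log b). \tag{6.1}$$
In each case below, $\log b=O(N)$.

(1) Put $\varepsilon'=\varepsilon/(n-1)$ and $\eta=\varepsilon'/10$. By SETH, choose $k$ so that $k$-SAT has no algorithm running in time $O(2^{(1-\varepsilon'/2)N})$. Set
$$\delta=\eta\,n^{-A_0},\qquad b=2^{\lceil(1+\eta)N/(n-1)\rceil}.$$
Since $n$ is fixed, Theorem 3.4 applies for all large $N$. Every query has at most $n^{A_0}N$ rows, so an algorithm as in (1) would give
$$Q=O\big(2^{(1+\eta)(1-\varepsilon')N+\eta N}\big).$$
Then (6.1) is at most $2^{(1-\varepsilon'+4\eta)N}\operatorname{poly}(N)$. As $4\eta<\varepsilon'/2$, this contradicts the choice of $k$.

(2) Put $\eta=\varepsilon/10$, and choose $k$ so that $k$-SAT has no algorithm running in time $O(2^{(1-\varepsilon/2)N})$. Fix any integer $A\ge\max(2,2A_0)$. Given $N$, let $n\ge2$ be the least integer with
$$A(n-1)\log n\ge(1+\eta)N,$$
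and put $b=n^A$. Then $An\log n=(1+\eta+o(1))N$, so both hypotheses of Theorem 3.4 hold for large $N$.

Rows with sum zero may be deleted from every query. Also $\binom{n+b}{n}\le b^n$ for $n\ge2$ and $b\ge4$. An algorithm as in (2) would therefore give
$$Q\le2^{(1-\varepsilon)(1+\eta+o(1))N}.$$
Then (6.1) is at most $2^{(1-\varepsilon+3\eta+o(1))N}$, which again contradicts the choice of $k$.

(3) Let $s\le1$ be as in ETH. Take $k=3$ and $\eta=\gamma=s/8$, and choose $b$ as in part (1). Since $(1+\eta)n/(n-1)\le4$, an algorithm as in (3) would give $Q\le2^{4\gamma N}\operatorname{poly}(N)$. Then (6.1) is at most $2^{3sN/4}\operatorname{poly}(N)$, contradicting ETH.

(4) Jansen et al. (2013) proved that the following problem is W[1]-hard in $n$: given positive item sizes and a capacity $T$, all in unary, decide whether the items fit into $n$ bins of capacity $T$.

If the total size exceeds $nT$, the answer is no. Otherwise, add items of size 1 until the total is $nT$. This does not change the answer. If there are now $a$ items, add $(n-1)a$ items of size 0. The instance is feasible exactly when some packing gives every bin the load $(a,T)$.

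Apply Theorem 3.3 with $D=1$, $m=na$, $V=nT+1$ and $b=4(m+n)^4V$. It computes the number of such packings in time $(n!)^3$ times a polynomial in $n$ and the input length. Every query has $n$ columns and margins of polynomial size. This is the required parameterized Turing reduction. ∎
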